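# Provably Efficient Constrained RL with General Function Approximation, without Uniform Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic constrained reinforcement learning when the transition kernel lies in a known, possibly nonparametric class. Existing guarantees for general function approximation pay for a covering number of models, value functions or policies. We show that, with finitely many actions, this cost disappears for *every convex class of kernels*. Our algorithm has regret and constraint violation $\tilde O\big(H^{7/2}\sqrt{dK(H+m+\ln N)}\big)$ over $K$ episodes of length $H$ with $m$ constraints. Here $d$ is a leave-one-out relaxation of the eluder dimension, and $N$ is the number of *convex pieces* needed to cover the class. Thus $N=1$ for a convex class, even one of infinite metric entropy. The objective and the constraints can be arbitrary known bounded functions of the trajectory. Errors do not cancel across episodes, and Slater's condition is not needed. For linear constrained MDPs, the dependence on the feature dimension $D$ falls from $D^{3/2}$ to the optimal $\sqrt D$. The same theorem covers linear mixture, Lipschitz and censored dynamics. Lower bounds show that neither the dependence on the number of actions nor the charge for non-convexity can be removed.

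## 1 Introduction

An agent that learns online must often meet requirements on safety, cost or service while it collects reward. The constrained Markov decision process (CMDP) models this task. When the state space is large, the agent also needs function approximation.

Ghosh, Zhou and Shroff [1] gave the first model-free, simulator-free algorithm for linear CMDPs. Their central difficulty was *uniform concentration*: one data set must estimate the expectation of every value function that the algorithm might produce. Constraints make these functions unstable, so they used a soft-max policy to keep the covering number small. They attributed a $\sqrt D$ gap between linear and linear mixture CMDPs to this step. They left open whether the dimension dependence can be improved and whether non-linear models can be handled.

The same cost appears in general function approximation. Value-based analyses cover a class of value functions [10], and model-based analyses cover a class of kernels [8, 9, 11]. Both covers can be infinite in simple problems. For example, consider a known system driven by an observed disturbance whose law is linear in features of the state. That law is nonparametric, and the value functions need not be linear in the features. This leads to the following question.

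> *Is a covering number necessary for sample-efficient constrained RL with general function approximation?*

**Contribution.** We show that a covering number is needed only to pay for non-convexity.

- We bound regret and violation for an arbitrary class of kernels in terms of its leave-one-out dimension and its convex covering number (Theorem 1). The bound has no additive burn-in term and is polylogarithmic in the number of actions. To our knowledge, it is new even without constraints.
- Linear and linear mixture CMDPs become instances of one theorem, and both have $\sqrt D$ dependence. Other instances have infinite covering number or unbounded eluder dimension (Section 5).
- We never estimate the kernel. We estimate one conditional expectation at a time, which requires fresh data after each policy update. A soft-max whose temperature is proportional to the exploration bonus reduces the number of updates to $\tilde O(H)$, whatever the dimension. This makes fresh data affordable.
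- We show that $\sqrt{dK}$ is optimal, and that the result fails if we drop either the dependence on the number of actions or the term $\ln N$ (Theorem 2).

Our dependence on $H$ is worse than that of specialized algorithms, and our policies depend on the history. The general algorithm is not computationally efficient, although it has a polynomial-time version for the model of [1].

### 1.1 Related Work

Linear MDPs were analyzed in [2] and linear mixture CMDPs in [3]. Without constraints, He et al. [4] attain regret $\tilde O(D\sqrt{H^3K})$, which is optimal when exponentially many actions are allowed. Later work on linear CMDPs treats episode-wise safety [5], cancellation-free errors without Slater's condition [6], and adversarial losses [7]. A $\sqrt D$ rate for finitely many actions is classical in linear bandits [15]. Trajectory-level rewards in tabular MDPs are studied in [14].

Eluder-dimension bounds [8, 9, 10] and the decision-estimation framework [11] contain a log-covering number. The closest general results are [12, 13]. For convex classes, they replace the model entropy by the logarithm of the number of policies or of a fractional covering number. With $A$ actions, the log-number of deterministic Markov policies is $|\mathcal S|H\ln A$. Our bound contains neither quantity.

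**Table 1.** Bounds for per-step rewards in $[0,1]$, up to logarithms. Here $d_E$ is an eluder dimension and $N_\infty$ is an ordinary covering number. The last two rows take $m=1$.

| Work | Model | Constraint | Bound |
|---|---|---|---|
| [1] | linear | signed errors, Slater | $D^{3/2}H^2\sqrt K$ |
| [3] | linear mixture | signed errors, Slater | $DH^3\sqrt K$ |
| [6] | linear | no cancellation, no Slater | $D^{5/2}H^2\sqrt K$ |
| [4] | linear | none | $DH^{3/2}\sqrt K$ for large $K$ |
| [9] | general | none | $\mathrm{poly}(H)\sqrt{d_EK\ln N_\infty}$ |
| **This paper** | linear or linear mixture | no cancellation, no Slater | $H^5\sqrt{DK}$ |
| **This paper** | any convex class | no cancellation, no Slater | $H^5\sqrt{dK}$ |

Several of our tools have earlier sources.

- Donoho and Liu [16] showed that a linear functional can be estimated over a convex class without an entropy term. Juditsky and Nemirovski [17] treat unions of convex sets by pairwise tests. Lemma 1 is a version of these results.
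- Comparing every policy with the uniform one at a cost of $A^H$ goes back to [18]. Redrawing data from past policies is used in [19].
- Our regularizer is related to the power mechanism in [20]. Its role resembles that of multiplicative updates in optimal design [21].
- The target update is the inexact secant method of [22].

## 2 Problem Formulation

The state space $\mathcal S$ is countable, which avoids questions of measurability. Its size never enters the bounds. The action set has $A\ge2$ elements. Each episode starts at a fixed state $x_1$; a random start is modeled by one extra step.

At step $h\in[H]$, the agent sees the history $\tau_h=(x_1,a_1,\dots,x_h)$ and draws $a_h\sim\pi_h(\cdot|\tau_h)$. We call $z_h=(\tau_h,a_h)$ the *input*. The next state is drawn from an unknown kernel $\mathbb P_h(\cdot|z_h)$. An MDP is the case in which this law depends only on $(x_h,a_h)$.

For a trajectory $\tau=\tau_{H+1}$, write
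$$\pi(\tau)=\prod_{h}\pi_h(a_h|\tau_h),\qquad \mathbb P(\tau)=\prod_h\mathbb P_h(x_{h+1}|z_h).$$
Its probability under $\pi$ is $\mathbb P(\tau)\pi(\tau)$, and $\sum_\tau\mathbb P(\tau)=A^H$. Drawing one of several policies at the start of an episode gives another history-dependent policy. Its function $\pi(\cdot)$ is the corresponding convex combination, and we call it the *mixture*.

We are given payoffs $F_0,\dots,F_m$ that map trajectories to $[0,1]$, and thresholds $b_1,\dots,b_m\in[0,1]$. With $J_i(\pi)=\mathbb E_\pi F_i(\tau)$, the benchmark is
$$\mathrm{OPT}=\sup\{J_0(\pi):J_i(\pi)\ge b_i\text{ for }1\le i\le m\}.$$
We assume only that some policy is feasible. Indicator payoffs give chance constraints. Unknown rewards are handled by including their observed values in the trajectory (Appendix F).

**Performance Metric.** If $\pi^{(k)}$ is used in episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K[\mathrm{OPT}-J_0(\pi^{(k)})]_+,\qquad \mathrm{Violation}(K)=\sum_{k=1}^K\max_{1\le i\le m}[b_i-J_i(\pi^{(k)})]_+ .$$
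These quantities dominate the signed metrics of [1].

**General Function Approximation.**

**Assumption 1.** For each $h$, the agent knows a class $\mathcal P_h$ of kernels that contains $\mathbb P_h$.

Let $\mathrm{TV}_z(P,P')=\frac12\|P(\cdot|z)-P'(\cdot|z)\|_1$. For a list $Z$ of inputs, with repetitions allowed, let $\|P-P'\|_Z^2=\sum_{z\in Z}\mathrm{TV}_z(P,P')^2$. The *width* at $z$ is
$$\omega_h(z;Z)=\sup\{\mathrm{TV}_z(P,P'):P,P'\in\mathcal P_h,\ \|P-P'\|_Z\le1\}.$$

**Definition 1 (Leave-one-out dimension).** Let $d\ge1$ be a known number such that, for every $h$ and every list $Z=(z^1,\dots,z^n)$ with $n\le K$,
$$\sum_{j=1}^n\omega_h(z^j;Z_{-j})^2\le d.\tag{1}$$
Here $Z_{-j}$ omits the $j$-th entry.

Replacing $Z_{-j}$ by $(z^1,\dots,z^{j-1})$ can only increase the sum, and gives the quantity that eluder arguments bound. Definition 1 is close to total sensitivity [23] and to the star number used in [11].

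**Definition 2 (Convex covering number).** Let $N$ be such that each $\mathcal P_h$ has at most $N$ known convex subsets with the following property. For every $P\in\mathcal P_h$, some $P^\circ$ in their union satisfies $\sup_z\mathrm{TV}_z(P,P^\circ)\le1/K$.

Singletons are convex, so $N$ need never exceed the ordinary covering number. For convex classes, $N=1$.

## 3 Our Approach

Fix a failure probability $p\in(0,1)$ and set
$$\iota=\ln\frac{AHK(m+1)}p,\quad R=AHK,\quad L=\lceil H\ln R\rceil,\quad \alpha=\frac1L,\quad \kappa=768L,\quad \eta=\frac1\kappa,$$
$$\epsilon=\frac{32H}K,\qquad q_t=(1-\eta)^{t-1},\qquad n_*=(80\kappa H)^2d,\qquad n_t=\lceil n_*/q_t^2\rceil .$$
Let $M$ be the least multiple of $4$ above $C_0((H+m)\iota+\ln N)$, where $C_0$ is a large absolute constant. Let $\Lambda$ be the set of probability vectors on $\{0,\dots,m\}$ whose entries are multiples of $1/((m+1)K)$.

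The algorithm treats the objective as one more constraint, with a target $b_0$ that decreases toward $\mathrm{OPT}$. A *run* is the period during which $b_0$ is fixed.

> **Algorithm 1.** Set $b_0=1$ and start a run. Halt as soon as $K$ episodes have been played. Each run starts without data and proceeds in rounds $t=1,2,\dots$
>
> 1. **Bonus.** Let $u_{t,h}(z)=\min_{s<t}\hat\omega_{s,h}(z)$, with $u_{1,h}=1$. Let $B_t(\tau)=\min\{1,\kappa\sum_hu_{t,h}(z_h)\}$.
> 2. **Planning.** For each $\lambda\in\Lambda$, compute a policy $\pi^\lambda$ and a vector $\hat G^\lambda\in[0,4]^{m+1}$ by (2)–(4).
> 3. **Mixing.** Choose a distribution $\rho$ on $\Lambda$ that maximizes $\min_{0\le i\le m}\big(\sum_\lambda\rho_\lambda\hat G_i^\lambda-b_i\big)$. Let $\Phi_t$ be the maximum, and let $\pi_t$ be the $\rho$-mixture of the $\pi^\lambda$.
> 4. **Test.** Let $l=-\Phi_t-\epsilon$. If $l\ge18q_t$, stop the run with output $l$, update $b_0$ by (5), and start a new run.
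> 5. **Pilot.** Play $M$ batches of $n_t$ episodes of $\pi_t$. The step-$h$ inputs of each batch give a width at $z$. Let $\hat\omega_{t,h}(z)$ be the $(M/4)$-th largest of these widths, rounded up to a multiple of $1/K$.
> 6. **Replay.** Separately for each $h$, and for each $s\le t$, play $M$ new batches of $n_s$ episodes of $\pi_s$. Replace the data set $\mathcal D_h$ by the pairs $(z_h,x_{h+1})$ from these episodes.

**$Q$-function and Value Function Estimation.** A *grid distribution* on actions has probabilities that are multiples of $1/R$, and a *grid policy* uses only such distributions. For a positive probability $\sigma$, let $\mathsf s(\sigma)=\lfloor K\ln(1/\sigma)\rfloor/K$.

The planner tracks the sum $y$ of $\mathsf s$ over the probabilities of the actions taken so far. At step $h$, this is a multiple of $1/K$ in $[0,(h-1)\ln R]$. For $i=0,\dots,m$, set
$$V_{H+1,i}(\tau,y)=\min\{1,F_i(\tau)+B_t(\tau)\}+B_t(\tau)e^{\alpha y}\in[0,4],\tag{2}$$
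$$Q_{h,i}(z,y)=\mathrm{Est}_h\big(\mathcal D_h,\ z,\ x\mapsto V_{h+1,i}((z,x),y)\big).\tag{3}$$
The estimator $\mathrm{Est}_h$ is given by Lemma 1. In the linear case it can be replaced by least squares.

**Policy.** At $(\tau_h,y)$, the policy $\pi^\lambda$ uses a grid distribution $\sigma$ that maximizes $\langle\lambda,V_h(\tau_h,y)\rangle$, where
$$V_{h,i}(\tau_h,y)=\sum_{a:\sigma_a>0}\sigma_a\,Q_{h,i}\big((\tau_h,a),\ y+\mathsf s(\sigma_a)\big).\tag{4}$$
We put $\hat G^\lambda=V_1(x_1,0)$. Since $e^{\alpha y}\approx\pi(\tau)^{-\alpha}$, the planner is rewarded for spreading probability over uncertain trajectories.

**Target Update.** Let $c_j$ and $l_j$ be the target and the output of run $j$. The next target is $c_{j+1}=c_j-\theta_j$, where
$$\theta_1=l_1,\qquad \theta_j=\theta_{j-1}\frac{l_j}{\frac32l_{j-1}-l_j}\quad(j\ge2).\tag{5}$$
If this is undefined or leaves $[0,1]$, the agent plays arbitrarily from then on. This happens only on the failure event.

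## 4 Analysis

### 4.1 Main Results

**Theorem 1.** Under Assumption 1, with probability at least $1-p$, Algorithm 1 satisfies
$$\max\{\mathrm{Regret}(K),\mathrm{Violation}(K)\}\le C\,\iota^3H^{7/2}\sqrt{dK\,(H+m+\ln N)}$$
for an absolute constant $C$.

**Corollary 1.** Consider a feasible linear CMDP as in [1], with countably many states, feature dimension $D$, and unknown linear reward and utility in $[0,1]$ per step. A model-free version of Algorithm 1 has regret and violation $O(\iota^3H^5\sqrt{DK})$ with probability at least $1-p$. It uses $\mathrm{poly}(D,H,A,K,\iota)$ arithmetic operations and elementary function evaluations.

**Comparison with [1] and [6].** Their dimension factors are $D^{3/2}$ and $D^{5/2}$. Corollary 1 gives $\sqrt D$ for the stronger metrics of [6], and it needs no norm bound on the features. The price is a factor $H^3$ and a polylogarithmic dependence on $A$.

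**Theorem 2.** The following hold already for $m=0$.

1. For integers $D\ge8$ and $n\ge2$, there is a convex class with $H=1$, $A=Dn$ and $d\le2D$ on which every algorithm has worst-case expected regret $\Omega(\min\{K,\sqrt{DK\ln n}\})$.
2. For all $H$ and $K$, there is a non-convex class with $A=2$ and $d\le2$ on which every algorithm has worst-case expected regret at least $\frac12\min\{K,2^{H-1}\}$.

### 4.2 Outline of the Proof

**Step 1: Planning without uniform concentration.** Write $PV(z)=\sum_xP(x|z)V(x)$.

**Lemma 1 (One conditional expectation).** Fix $h$, an input $z$, a function $V:\mathcal S\to[0,4]$, and a list $Z$ of at most $K$ inputs. Let $\mathcal D$ pair each $z^j\in Z$ with an independent draw $x^j\sim\mathbb P_h(\cdot|z^j)$. There is an estimator with values in $[0,4]$, exact when $V$ is constant, with the following property. With probability at least $1-2NKe^{-M/32}$,
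$$|\mathrm{Est}_h(\mathcal D,z,V)-\mathbb P_hV(z)|\le4\omega+12/K$$
for every $\omega$ such that $Z$ has $M/4$ disjoint sublists, each of width at most $\omega$ at $z$.

This guarantee cannot hold at all histories at once. For example, let $x_2$ be a random subset of $[n]$, let $x_3$ have an unknown law on $[n]$, and let the payoff be $\mathbf 1\{x_3\in x_2\}$. Accuracy at every $x_2$ would mean learning that law in total variation.

We therefore allow a set of bad trajectories. Each fixed trajectory is bad with probability far below $A^{-H}$, so no policy can reach the bad set often.

To state the consequence, define within a run
$$\beta_t(\pi)=\mathbb E_\pi B_t(\tau),\qquad G_{t,i}(\pi)=\mathbb E_\pi\min\{1,F_i+B_t\}+\sum_\tau\mathbb P(\tau)B_t(\tau)\pi(\tau)^{1-\alpha},$$
$$f_t(\pi)=\min_{0\le i\le m}(G_{t,i}(\pi)-b_i),\qquad f(\pi)=\min_{0\le i\le m}(J_i(\pi)-b_i),\qquad v=\sup_\pi f(\pi).$$
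Call a round *active* if it reaches the pilot. If the last pilot is cut short, we complete it for the purpose of the analysis only.

**Lemma 2 (Planning).** Suppose $K\ge Mn_1$. With probability at least $1-p$, every round of every run satisfies
$$\Phi_t\ge f_t(\pi)-4\eta\beta_t(\pi)-\epsilon\quad\text{for all }\pi,\tag{6}$$
$$\Phi_t\le f_t(\pi_t)+4\eta\beta_t(\pi_t)+\epsilon,\tag{7}$$
$$\Phi_t\le f(\pi_t)+4\beta_t(\pi_t)+\epsilon,\tag{8}$$
and every active round satisfies
$$6\beta_{t+1}(\pi_t)+\kappa\epsilon/2\le q_t.\tag{9}$$

The remaining lemmas hold on this event.

**Step 2: Progress in every round.**

**Why a soft-max?** A greedy optimistic policy may explore only one uncertain direction per round. Redrawing the data for $d$ such rounds would lose a factor $\sqrt d$. With our regularizer, every competing policy loses value after a round. Where it resembles $\pi_t$, its bonus has shrunk. Where it differs from $\pi_t$, strict concavity already made it inferior. In [1] the soft-max serves to bound a covering number, whereas here it bounds the number of rounds.

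**Lemma 3 (Progress).** In an active round, every policy $\pi'$ satisfies
$$f_{t+1}(\pi')+4\eta\beta_{t+1}(\pi')+\epsilon\le\Phi_t-8\eta\big(\beta_t(\pi_t)-q_t\big).$$

**Lemma 4 (One run).** Let $\Gamma=HMn_*\kappa^2$. Over the $K'$ episodes of a run, the policies played satisfy
$$\sum_k[-f(\pi^{(k)})]_+\le144\big(3\Gamma+\sqrt{18\Gamma K'}\big).$$
If the run stops with output $l$, then $K^{-1/2}\le l\le-v\le\frac32l$.

**Step 3: Combining the runs.**

**Lemma 5 (Targets).** Every target lies in $[\mathrm{OPT},1]$, and the number of runs is $r=O(\ln K)$.

*Proof of Theorem 1.* Both metrics are at most $K$. If $K<Mn_1$, then $K\le\sqrt{\Gamma K}$.

Otherwise, work on the event of Lemma 2. Since $b_0\ge\mathrm{OPT}$, the regret and the violation of episode $k$ are at most $[-f(\pi^{(k)})]_+$. Lemmas 4 and 5 and the Cauchy–Schwarz inequality bound both metrics by
$$O\big(\min\{K,\ r\Gamma+\sqrt{r\Gamma K}\}\big)=O(\sqrt{r\Gamma K}).$$
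In both cases the theorem follows from $\Gamma=O(H^7\iota^4Md)$ and $M=O(\iota(H+m+\ln N))$. ∎

## 5 Examples

**Proposition 1.** Each of the following classes is convex, so $N=1$. The maps $\phi$ and $\chi$ are arbitrary known functions of the input.

| | Class | Valid $d$ |
|---|---|---|
| (a) | Feature-linear: $P(\cdot\vert z)=\langle\phi(z),\mu(\cdot)\rangle$, with $D$ unknown signed measures $\mu$ | $2D$ |
| (b) | Linear mixture: $P=\sum_{k\le D}\vartheta_kP^{(k)}$, with known signed kernels $P^{(k)}$ | $2D$ |
| (c) | Lipschitz: $\frac12\Vert P(\cdot\vert z)-P(\cdot\vert z')\Vert_1\le\Vert\phi(z)-\phi(z')\Vert_\infty$, with $\phi(z)\in[0,1]^D$ | $O_D(K^{D/(D+2)})$ |
| (d) | Censored: the next state is $\min\{\xi,\chi(z)\}$, with $\chi(z)\in\mathbb N$ and an unknown law of $\xi$ on $\mathbb N$ | $2+\ln K$ |

Class (a) is much larger than the class of linear MDPs, because $\phi$ can read the history. It contains the system with an observed disturbance from the introduction. It also contains factored models whose factors have feature-linear laws, if one factor is revealed per step.

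Class (c) gives the rate $K^{(D+1)/(D+2)}$ without any continuity of the payoffs.

Class (d) describes inventory control with lost sales, where $\chi(z)$ is the available stock. Its eluder dimension is unbounded: the point masses at $j-1$ and $j$ give the same observations at all levels below $j$ and different ones at level $j$. Theorem 1 nevertheless gives a $\sqrt K$ rate, with lead times and chance constraints on the observed trajectory.

Different steps may use different classes.

## 6 Conclusion and Future Work

With finitely many actions, convexity and a small leave-one-out dimension suffice for sample-efficient constrained RL. No covering number of models, values or policies is required. We do not know the optimal powers of $H$ and $\ln A$ for general convex classes, or whether the dependence on $m$ can be made logarithmic. Adversarial initial states also remain open, since our algorithm must be able to replay earlier policies.

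---

**Organization of Appendix.** Appendices A to E prove Lemmas 1 to 5. Appendix F proves Proposition 1 and Corollary 1. Appendix G proves Theorem 2.

## A Proof of Lemma 1

Split each convex piece into $K$ *cells* by the conditions $4(k-1)/K\le PV(z)\le4k/K$ for $k\in[K]$. Discard the empty cells. At most $NK$ convex cells remain.

Put $\varrho=\sqrt M/2$, which is at least $4$. Call two cells $\mathcal C,\mathcal C'$ *far* if $\|P-P'\|_Z\ge\varrho$ for all $P\in\mathcal C$ and $P'\in\mathcal C'$.

**Tests.** For a far pair, the differences $(P(\cdot|z^j)-P'(\cdot|z^j))_j$ form a convex subset of $\ell_1(\mathcal S)^{|Z|}$. This set misses the open ball of radius $\varrho$ in the norm $(\sum_j\|\nu_j\|_1^2/4)^{1/2}$. By the Hahn–Banach theorem, there are functions $g_j$ with $\sum_j(2\|g_j\|_\infty)^2\le1$ and a number $c$ such that
$$\sum_jPg_j(z^j)\ge c+\frac\varrho2\ \text{ for }P\in\mathcal C,\qquad\sum_jPg_j(z^j)\le c-\frac\varrho2\ \text{ for }P\in\mathcal C'.$$
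Let $T=\sum_jg_j(x^j)$. Eliminate $\mathcal C'$ if $T\ge c$, and eliminate $\mathcal C$ otherwise.

After testing every far pair, choose $\hat P$ in a surviving cell, or arbitrarily if none survives. Output $\hat PV(z)$. This lies in $[0,4]$ and is exact for constant $V$.

**Accuracy.** Let $P^\circ$ approximate $\mathbb P_h$ as in Definition 2, and let $\mathcal C^\circ$ be a cell containing it. For each test,
$$\Big|\mathbb ET-\sum_jP^\circ g_j(z^j)\Big|\le\|\mathbb P_h-P^\circ\|_Z\le1.$$
By Hoeffding's inequality, a given test eliminates $\mathcal C^\circ$ with probability at most $e^{-2(\varrho/2-1)^2}\le e^{-M/32}$. Hence $\mathcal C^\circ$ survives with probability at least $1-NKe^{-M/32}$.

In that case the chosen cell is not far from $\mathcal C^\circ$. The two cells therefore contain kernels $P,P'$ with $\|P-P'\|_Z^2<M/4$. On one of the $M/4$ disjoint sublists, their distance is at most $1$. Thus $\mathrm{TV}_z(P,P')\le\omega$ and $|PV(z)-P'V(z)|\le4\omega$.

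Each of the two cells adds an error of at most $4/K$, and so does the passage from $P^\circ$ to $\mathbb P_h$. ∎

## B Proof of Lemma 2

Every round that is reached has $n_t+1\le K$. For $t=1$ this follows from $K\ge Mn_1$. For $t\ge2$ the previous pilot was completed, so $n_t+1\le4n_{t-1}\le Mn_{t-1}\le K$.

### B.1 Bad trajectories

Let $Z$ be the list of step-$h$ inputs of $n_s$ independent episodes of $\pi_s$. Denote the mean of $\omega_h(z;Z)$ by $\bar\omega_{s,h}(z)$, and a median by $\omega^{\rm med}_{s,h}(z)$.

Fix a trajectory $\tau$ with inputs $z_1,\dots,z_H$. Call it *good* if the following hold for every $h$ and in every run, and *bad* otherwise.

1. Every pilot satisfies $\omega^{\rm med}_{s,h}(z_h)\le\hat\omega_{s,h}(z_h)\le8\bar\omega_{s,h}(z_h)+1/K$.
2. In every completed replay and for each $s$, at least $M/4$ of the batches of $\pi_s$ in $\mathcal D_h$ have width at most $\omega^{\rm med}_{s,h}(z_h)$ at $z_h$.
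3. In every round $t\ge2$ and for all $\lambda,i,y$, the conclusion of Lemma 1 holds for the estimate $Q_{h,i}(z_h,y)$.

Given the past, the $M$ batches of a policy are independent. The width of a batch is at least the median with probability at least $1/2$, and at most the median with probability at least $1/2$. It exceeds eight times the mean with probability at most $1/8$. By Hoeffding's inequality, each inequality in item 1 and each instance of item 2 fails with probability at most $e^{-M/32}$.

For item 3, fix $\lambda,i,y$. The function $V_{h+1,i}((z_h,\cdot),y)$ depends only on the pilots and on $\mathcal D_{h+1},\dots,\mathcal D_H$. These use different episodes from $\mathcal D_h$. Condition on everything before the replay, on those data sets, and on the inputs in $\mathcal D_h$. The next states in $\mathcal D_h$ are then independent with the correct laws, so Lemma 1 applies.

There are at most $K$ pilots and $K$ replays, at most $KL+1$ values of $y$, and at most $((m+1)K+1)^m$ values of $\lambda$. For large $C_0$, a union bound shows that $\tau$ is bad with probability at most $p/(KA^H)$.

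Since $\sum_\tau\mathbb P(\tau)=A^H$, Markov's inequality gives, with probability at least $1-p$,
$$\sum_{\tau\text{ bad}}\mathbb P(\tau)\le1/K.\tag{10}$$
Assume (10) from now on. Because $\pi(\tau)\le1$, every policy produces a bad trajectory with probability at most $1/K$. This includes policies chosen from the data.

### B.2 Proof of (9)

Apply (1) to $n_t+1$ independent step-$h$ inputs of $\pi_t$. Exchangeability and Jensen's inequality give $\mathbb E_{\pi_t}\bar\omega_{t,h}(z_h)\le\sqrt{d/n_t}$. By item 1 and (10),
$$\beta_{t+1}(\pi_t)\le\kappa H\Big(8\sqrt{d/n_t}+\frac1K\Big)+\frac1K\le10\kappa H\sqrt{d/n_t}.$$
Also $\kappa\epsilon/2\le16\kappa H\sqrt{d/n_t}$. Since $80\kappa H\sqrt{d/n_t}\le q_t$, (9) follows.

### B.3 Proof of (6)–(8)

Fix $t$ and $\lambda$. Define the residual
$$\delta_{h,i}(z,y)=Q_{h,i}(z,y)-\sum_x\mathbb P_h(x|z)V_{h+1,i}((z,x),y).$$
Call step $h$ of a trajectory *saturated* if $\kappa\sum_{h'\le h}u_{t,h'}(z_{h'})\ge1$.

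At a saturated step, (2) equals $1+e^{\alpha y}$ on every continuation. The estimator is exact on constants, so backward induction shows that $V_{h+1,i}((z_h,x),y)$ depends on neither $x$ nor $i$. Hence $\delta_{h,i}=0$. In round 1 every step is saturated.

At an unsaturated step of a good trajectory, items 1–3 give $|\delta_{h,i}|\le4u_{t,h}(z_h)+12/K$. The unsaturated steps form an initial segment, and the sum of $u_{t,h}(z_h)$ over it is at most $\eta B_t(\tau)$. On bad trajectories, $|\delta_{h,i}|\le4$.

For a grid policy $\pi$, let $y_h=\sum_{h'<h}\mathsf s(\pi_{h'}(a_{h'}|\tau_{h'}))$. We have shown that
$$\mathbb E_\pi\sum_h|\delta_{h,i}(z_h,y_{h+1})|\le4\eta\beta_t(\pi)+16H/K.\tag{11}$$
Whenever $\pi(\tau)>0$, we have $\ln\frac1{\pi(\tau)}-\frac HK\le y_{H+1}\le\ln\frac1{\pi(\tau)}\le L$. Consequently,
$$G_{t,i}(\pi)-\frac3K\le\mathbb E_\pi V_{H+1,i}(\tau,y_{H+1})\le G_{t,i}(\pi)\le J_i(\pi)+(1+e)\beta_t(\pi).\tag{12}$$

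**Upper bounds.** Telescoping (4) along $\pi^\lambda$ and using (11) and (12) gives
$$\hat G_i^\lambda\le G_{t,i}(\pi^\lambda)+4\eta\beta_t(\pi^\lambda)+16H/K.$$
Average over $\lambda\sim\rho$. Since $G_{t,i}$ is concave and $\beta_t$ is linear under mixing, we obtain (7). Applying the last inequality of (12) before averaging gives (8), because $1+e+4\eta\le4$.

**Lower bound.** For any grid policy $\tilde\pi$, the maximality in (4) and the same telescoping give
$$\langle\lambda,\hat G^\lambda\rangle\ge\langle\lambda,G_t(\tilde\pi)\rangle-4\eta\beta_t(\tilde\pi)-19H/K.$$
Now let $\pi$ be arbitrary. Define $\tilde\pi$ by giving action $a$ probability $\lceil(R-A)\pi_h(a|\tau_h)\rceil/R$ and assigning the remaining mass to one action. Then $\tilde\pi(\tau)\ge(1-A/R)^H\pi(\tau)\ge(1-1/K)\pi(\tau)$.

Hölder's inequality gives $G_{t,i}\le1+A^{\alpha H}\le4$. Hence $G_{t,i}(\tilde\pi)\ge G_{t,i}(\pi)-4/K$ and $\beta_t(\tilde\pi)\le\beta_t(\pi)+1/K$. For every $\lambda\in\Lambda$, it follows that
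$$\langle\lambda,\hat G^\lambda-b\rangle\ge f_t(\pi)-4\eta\beta_t(\pi)-24H/K.$$
By linear programming duality, $\Phi_t=\min_{\lambda'}\max_{\lambda\in\Lambda}\langle\lambda',\hat G^\lambda-b\rangle$, where $\lambda'$ ranges over all probability vectors. Each $\lambda'$ is within $\ell_1$-distance $2/K$ of some $\lambda\in\Lambda$. This costs at most $8/K$ and proves (6). ∎

## C Proof of Lemma 3

For each trajectory, abbreviate $s=\pi_t(\tau)$, $s'=\pi'(\tau)$, $B=B_t(\tau)$ and $B'=B_{t+1}(\tau)$. Note that $B'\le B$. Put $W=(s-s')^2/\max\{s,s'\}$, with $0/0=0$.

We have $\alpha\le1/2$. On $(0,\max\{s,s'\}]$, the second derivative of $x^{1-\alpha}$ is therefore at most $-\alpha/(2\max\{s,s'\})$. Hence
$$2\Big(\frac{s+s'}2\Big)^{1-\alpha}\ge s^{1-\alpha}+s'^{\,1-\alpha}+\frac\alpha8W.$$
Also, since $s'^{\,1-\alpha}\ge s'$,
$$G_{t,i}(\pi')\ge G_{t+1,i}(\pi')+\sum_\tau\mathbb P(\tau)(B-B')s'.$$
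Let $\bar\pi$ be the equal mixture of $\pi_t$ and $\pi'$. The two displays give
$$2f_t(\bar\pi)\ge f_t(\pi_t)+f_{t+1}(\pi')+S,\qquad S=\sum_\tau\mathbb P(\tau)\Big[(B-B')s'+\frac\alpha8BW\Big].$$
Apply (6) to $\bar\pi$ and then use (7). This yields
$$\Phi_t\ge f_{t+1}(\pi')+S-8\eta\beta_t(\pi_t)-4\eta\beta_t(\pi')-3\epsilon.\tag{13}$$

We claim that, for every trajectory,
$$(B-B')s'+\frac\alpha8BW\ge16\eta B(s+s')-48\eta B's.$$

- If $\max\{s,s'\}\ge2\min\{s,s'\}$, then $W\ge\max\{s,s'\}/4\ge(s+s')/6$. The claim follows because $\alpha/48=16\eta$.
- Otherwise $s'\ge(s+s')/3$ and $s+s'\le3s$. Then $(B-B')s'\ge16\eta(B-B')(s+s')\ge16\eta B(s+s')-48\eta B's$.

Summing the claim gives $S\ge16\eta(\beta_t(\pi_t)+\beta_t(\pi'))-48\eta\beta_{t+1}(\pi_t)$. Insert this in (13) and use $\beta_{t+1}(\pi')\le\beta_t(\pi')$ to obtain
$$f_{t+1}(\pi')+4\eta\beta_{t+1}(\pi')+\epsilon\le\Phi_t-8\eta\big(\beta_t(\pi_t)-6\beta_{t+1}(\pi_t)-\kappa\epsilon/2\big).$$
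The lemma follows from (9). ∎

## D Proof of Lemma 4

Let $\Delta_t=\Phi_t-v+\epsilon$ and $\ell_t=v-f(\pi_t)\ge0$. Since $f_t\ge f+\beta_t$, (6) gives $\Delta_t\ge0$. By (8),
$$\Delta_t+\ell_t\le4\beta_t(\pi_t)+2\epsilon.\tag{14}$$
In particular, $\Delta_1\le9$.

**A recursion.** For an active round, we claim that
$$\Delta_{t+1}\le\Delta_t-8\eta(\beta_t(\pi_t)-q_t).$$
If round $t+1$ is reached, this follows from Lemma 3 with $\pi'=\pi_{t+1}$ and from (7). If it is not reached, set $\Delta_{t+1}=0$. The claim then follows from Lemma 3 because $\sup_{\pi'}f_{t+1}(\pi')\ge v$.

By (9), $4\epsilon\le q_t$. Combining the claim with (14) gives
$$\Delta_{t+1}\le(1-2\eta)\Delta_t-2\eta\ell_t+9\eta q_t.\tag{15}$$
Induction now shows that $\Delta_t\le9q_t$.

Divide (15) by $q_t^2$. With $q_0=1/(1-\eta)$, we have $(1-2\eta)/q_t^2\le1/q_{t-1}^2$, so the terms in $\Delta$ telescope. Since $\sum_{s\le t}1/q_s\le\kappa/q_t$, every active round satisfies
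$$\sum_{s\le t}\frac{\ell_s}{q_s^2}\le\frac1{2\eta}\Big(9+\frac9{q_t}\Big)\le\frac{9\kappa}{q_t}.\tag{16}$$

**The test.** In round $t$ we have $-v=l+\Delta_t$. If the run stops, then $l\ge18q_t$, so $l\le-v\le\frac32l$. Moreover $q_t^2\ge n_*/n_t\ge1/K$, so $l\ge K^{-1/2}$. If the round is active, then $-v\le27q_t$.

**The cost.** An active round $t$ plays each $\pi_s$ with $s\le t$ at most $2HMn_s\le4HMn_*/q_s^2$ times. Each play costs $[-f(\pi_s)]_+\le\ell_s+27q_t$.

By (16) and $\sum_{s\le t}q_s^{-2}\le\kappa q_t^{-2}$, the round costs at most $144HMn_*\kappa/q_t$. If $T$ is the last active round, the run therefore costs at most $144\Gamma/q_T$.

It remains to bound $1/q_T$. If $T\le\kappa$, then $1/q_T\le3$. If $T>\kappa$, the completed replays of rounds $1,\dots,T-1$ give
$$K'\ge HM\sum_{s<T}(T-s)n_s\ge\frac{HMn_*}{q_T^2}\sum_{k=1}^\kappa k(1-\eta)^{2k}\ge\frac\Gamma{18q_T^2}.$$
In both cases $1/q_T\le3+\sqrt{18K'/\Gamma}$. ∎

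## E Proof of Lemma 5

We follow the analysis of [22]. Let $\psi(c)$ be the value of $-v$ when $b_0=c$:
$$\psi(c)=\inf_\pi\max\{c-J_0(\pi),\ b_1-J_1(\pi),\dots,b_m-J_m(\pi)\}.$$
The vectors $J(\pi)$ form a convex set, so $\psi$ is convex. It is also nondecreasing and $1$-Lipschitz, and $\psi(\mathrm{OPT})\le0$. When run $j$ stops, Lemma 4 gives $0<l_j\le\psi(c_j)\le\frac32l_j$.

**The targets stay above OPT.** We have $c_1=1\ge\mathrm{OPT}$. The Lipschitz property gives $c_1-\mathrm{OPT}\ge l_1=\theta_1$.

Let $j\ge2$, and suppose that $c_j\ge\mathrm{OPT}$ and that run $j$ stops. Then $c_j>\mathrm{OPT}$, and convexity gives
$$0<\frac{l_j}{c_j-\mathrm{OPT}}\le\frac{\psi(c_j)-\psi(\mathrm{OPT})}{c_j-\mathrm{OPT}}\le\frac{\psi(c_{j-1})-\psi(c_j)}{\theta_{j-1}}\le\frac{\frac32l_{j-1}-l_j}{\theta_{j-1}}.$$
Thus (5) is well defined and $0<\theta_j\le c_j-\mathrm{OPT}$.

**There are few runs.** Let $x=l_j/(\frac32l_{j-1})\in(0,1)$. Then
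$$\frac{\theta_j}{\theta_{j-1}}=\frac x{1-x}\ge4x^2=\frac{16}9\cdot\frac{l_j^2}{l_{j-1}^2}.$$
Since $\theta_1/l_1^2\ge1$, we get $(16/9)^{j-1}\le\theta_j/l_j^2\le K$. Hence $j=O(\ln K)$. ∎

## F Proofs of Proposition 1 and Corollary 1

We use a standard fact about leverage scores. For vectors $\phi_1,\dots,\phi_n\in\mathbb R^D$, let $\zeta_j$ be the least value of $\|c\|_2^2$ subject to $\phi_j=\sum_{k\ne j}c_k\phi_k$. Set $\zeta_j=\infty$ if no such $c$ exists. Then
$$\sum_j\min\{1,\zeta_j\}\le2D.\tag{17}$$
To see this, let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $\phi_j$. Then
$$(1-\Pi_{jj})\phi_j=\sum_{k\ne j}\Pi_{jk}\phi_k,\qquad\sum_{k\ne j}\Pi_{jk}^2=\Pi_{jj}(1-\Pi_{jj}).$$
So $\zeta_j\le\Pi_{jj}/(1-\Pi_{jj})$, which gives $\min\{1,\zeta_j\}\le2\Pi_{jj}$. Finally, $\operatorname{tr}\Pi\le D$.

### F.1 Proof of Proposition 1

Convexity is immediate in each case.

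(a) If $\phi(z^j)=\sum_{k\ne j}c_k\phi(z^k)$, then
$$\mathrm{TV}_{z^j}(P,P')\le\sum_{k\ne j}|c_k|\,\mathrm{TV}_{z^k}(P,P')\le\|c\|_2\,\|P-P'\|_{Z_{-j}}.$$
Apply (17).

(b) For each $j$, choose a pair of kernels and an event $E_j$ that attain $\omega_h(z^j;Z_{-j})$ up to an arbitrarily small error. Let $\phi_j=(P^{(k)}(E_j|z^j))_{k\le D}$.

The parameter difference $\vartheta$ of the $j$-th pair satisfies $\sum_{k\ne j}\langle\vartheta,\phi_k\rangle^2\le1$. Hence $\langle\vartheta,\phi_j\rangle^2\le\zeta_j$. Apply (17).

(c) Divide $[0,1]^D$ into $k^D$ cubes of side $1/k$. Suppose that $z^j$ lies in a cube containing $n'\ge2$ inputs of the list, and that $\|P-P'\|_{Z_{-j}}\le1$. At some other input in that cube, $\mathrm{TV}(P,P')\le(n'-1)^{-1/2}$. The width at $z^j$ is thus at most $(n'-1)^{-1/2}+2/k$.

A cube with a single input contributes at most $1$. The sum in (1) is therefore at most $4k^D+8K/k^2$. Take $k=\lceil K^{1/(D+2)}\rceil$.

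(d) An observation at a lower level is a function of an observation at a higher level. So $\mathrm{TV}_z(P,P')$ is nondecreasing in $\chi(z)$. Sort the inputs by decreasing level. For $j\ge2$, the squared width of the $j$-th input is at most $1/(j-1)$, and the first is at most $1$. ∎

### F.2 Proof of Corollary 1

**Reduction.** Split each step into three, with dummy actions at the last two. After $(x,a)$, they reveal a bit with mean $r_h(x,a)$, a bit with mean $g_h(x,a)$, and the next state. The agent can generate the bits from the reward and the utility that it observes.

All three kernels are feature-linear with feature $(\phi(x,a),1)$, which we again denote by $\phi$. Let $F_0$ and $F_1$ be the averages of the reward bits and of the utility bits. Theorem 1 applies with $d=2(D+1)$ and $N=m=1$. Multiplying by $H$ gives the stated bound.

**Least squares suffices.** The proof of Theorem 1 uses the widths and the estimator only through (1) and Lemma 1. For a list $Z$, let $c$ be the minimum-norm solution of $\sum_jc_j\phi(z^j)=\phi(z)$. Use $\min\{1,\|c\|_2\}$ as the width, and use $\sum_jc_jV(x^j)$, clipped to $[0,4]$, as the estimate. If there is no solution, use width $1$ and the value of $V$ at a fixed state.

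Inequality (1) follows from (17). Constants are estimated exactly because $\sum_jc_j=1$.

The accuracy claim is trivial for $\omega\ge1$. For $\omega<1$, averaging the solutions on the $M/4$ sublists shows that $\|c\|_2\le2\omega/\sqrt M$. The unclipped estimate is unbiased. By Hoeffding's inequality, applied with the least admissible $\omega$, its error exceeds $4\omega$ with probability at most $2e^{-M/2}$. Thus Lemma 1 holds for this estimator.

**Running time.** With fixed tie-breaking, the functions in (2)–(4) depend only on the latest original state and action and on four numbers: the two bit counts, the sum of the $u_{t,h}$, and $y$. Each of these numbers has polynomially many values.

The estimator reads $V_{h+1}$ only at stored next states and at one fixed state, so tables of polynomial size suffice. The maximization in (4) allocates $R$ units among $A$ actions and takes $O(AR^2)$ operations by dynamic programming. The mixing step is a linear program with $O(K)$ variables. ∎

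## G Proof of Theorem 2

**Part 1.** We use the grouped-experts problem of [24]. Actions are pairs $(g,c)\in[D]\times[n]$. The next state lies in $\{0,1\}^n$ and has an unknown law that depends only on $g$. The payoff is its $c$-th bit. This is class (a) with indicator features, so $d\le2D$.

Under the null model, all bits are fair and independent. Some group $g$ is then used at most $K/D$ times in expectation. Let $k=4K/D\le K/2$, and let $E$ be the event that $g$ is used at most $k$ times. Its null probability is at least $3/4$.

Under alternative $c$, bit $c$ of group $g$ has mean $\frac12+\varepsilon$, where $\varepsilon=\min\{\frac12,\sqrt{\ln n/(8k)}\}$. The event $E$ depends on the draws of group $g$ only through the first $\lfloor k\rfloor$ of them. For these draws, the $\chi^2$-divergence of the uniform mixture of alternatives from the null is
$$\frac{(1+4\varepsilon^2)^{\lfloor k\rfloor}-1}n\le\frac{\sqrt n-1}n\le\frac14.$$
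The total variation distance is therefore at most $1/4$. So $E$ has probability at least $1/2$ under some alternative. On $E$, at least $K/2$ episodes use a suboptimal group, and the expected regret is at least $\varepsilon K/4$.

**Part 2.** Take a prime $q\ge4K+2^H$ and identify the $2^H$ action sequences with distinct elements of $\mathbb F_q$. The state is constant until the last step.

A model is a polynomial $\varphi$ over $\mathbb F_q$ of degree at most $K$ whose coefficient of $X^K$ is an action sequence $\vartheta$. The final state is $(U,\varphi(U),I)$. Here $U$ is uniform on $\mathbb F_q$, and $I$ indicates that the agent played $\vartheta$. The payoff is $I$.

Two distinct models have total variation distance at least $1-K/q\ge3/4$ at every last-step input. Widths therefore vanish on lists with at least two entries, so $d\le2$.

Draw $\vartheta$ and the $K$ lower coefficients uniformly and independently. The pairs $(U,\varphi(U))$ from all $K$ episodes are then independent of $\vartheta$. Condition on these pairs and on the agent's randomness. Until its first success, the agent follows a fixed list of guesses.

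With probability at least $1/2$, it has no success in the first $\min\{K,2^{H-1}\}$ episodes. Since $\mathrm{OPT}=1$, the bound follows. ∎
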